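# Extraneous solutions of the transformed centering equations and a dimension-free iteration bound for linear optimization with few reversed inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Darvay and Takács replaced the centering equation $v=e$ by $v^2=v$. The new equation also has the root $0$ in each component. We ask what can be gained by admitting this root and dropping the sign constraints. We construct a step that reduces a proximity measure for the transformed system by the factor $0.99$ at every real point satisfying the equality constraints. It needs two linear systems with a common matrix.

Suppose that a strictly feasible point is given whose products $x_i^0s_i^0$ are at least half of their mean. Let $0<\epsilon\le (x^0)^Ts^0$, $0<\gamma\le1$ and $L=\log(4(x^0)^Ts^0/\epsilon)$. In exact arithmetic, $O(L^2/\gamma)$ steps give a point that satisfies the equality constraints, has $\sum_i|x_is_i|\le\epsilon$, and has $x_i,s_i>0$ for all but $\gamma n$ indices. The implied constant is absolute. This point approximately solves a problem in which at most $\gamma n$ inequalities are reversed, whose optimal value may differ from the original one. Any $k$ prescribed inequalities can be kept, using $O((\sqrt k+L/\gamma)(L+\log(2n/k)))$ steps.

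**Keywords** Linear optimization · Algebraic equivalent transformation · Extraneous solution · Kernel function · Search direction · Iteration complexity

## 1 Introduction

Since the work of Karmarkar [13], interior-point methods (IPMs) for linear optimization (LO) have been compared by the number of Newton systems that they solve in sequence. For a problem with $n$ variables, the standard bound for reducing the duality gap by the factor $\exp(L)$ is $O(\sqrt n\,L)$; see Roos et al. [19]. Ai and Zhang [1] obtained this bound in a wide neighbourhood. Lee and Sidford [15] replaced $n$ by the rank of the constraint matrix, up to logarithmic factors. Jiang et al. [12] need only logarithmically many matrix inversions, but each inversion is followed by $\widetilde O(n^2)$ randomized coordinate steps. All these bounds on the number of sequential steps grow polynomially with the dimension.

Darvay [5] obtained search directions by transforming the centering equation before linearizing it. With $v=\sqrt{xs/\mu}$, Darvay and Takács [8] proposed the form $\varphi(v^2)=\varphi(v)$ and analysed the case $\varphi(t)=t^2$. This transformation was later used in infeasible [14] and predictor-corrector [6] methods. It is an equivalence only for $v>0$, because $v_i=0$ also solves its $i$th component. The Newton direction has a pole between the two roots, and these analyses keep every component above the pole.

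However, both starting points printed in [8] have components below the pole, and the reported iteration counts are smaller than those of the classical direction (see Sect. 3). This suggests the following question.

*Are the extraneous solutions of the transformed system easier to follow than the central path, and how many sign constraints are lost by following them?*

We show that they can be followed with an update parameter that does not depend on the dimension. Our results hold in exact real arithmetic, and they are the following.

- A proximity measure for the transformed system can be reduced by an absolute factor in one step, from any real point satisfying the equality constraints (Theorem 1).
- From a strictly feasible starting point whose products are at least half of their mean, $O(L^2/\gamma)$ steps reach approximate complementarity with wrong signs in at most $\gamma n$ indices (Theorem 2 and Corollary 1). For a fixed relative accuracy and a fixed $\gamma$, the number of steps is constant.
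- From the same starting point, any $k$ prescribed indices can be protected, with a bound in which $\sqrt k$ takes the place of $\sqrt n$ (Theorem 3).
- For integral data and sufficiently high accuracy, the final point identifies an exact optimal complementary partition of a problem with at most $\gamma n$ reversed inequalities (Theorem 4).

We know of no earlier dimension-free bound for this relaxed task. It differs from discarding a few constraints, as in Matoušek [16], because dual signs may fail as well as primal ones. In particular, we obtain no bound on the optimal value of the original problem. Our output is closer to the intermediate solutions of criss-cross methods [20], which are complementary but may be infeasible on both sides.

Several ingredients have earlier sources. The continuation of the central path to other sign patterns was studied in [9, 10]. Non-interior continuation methods [2, 3] also allow negative components, with convergence rates that depend on the data. We use the target-following framework of Jansen et al. [11]. One of our two trial directions acts as a direction of negative curvature, in the spirit of Moré and Sorensen [17]. Bounding the number of badly behaved components by a sum of squares is familiar from Christiano et al. [4]. The new ingredient is a kernel function with a minimum at each of the two roots, together with its global contraction estimate.

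Section 2 fixes the notation, and Sect. 3 describes the extraneous solutions. The directions and the algorithm are defined in Sect. 4 and analysed in Sect. 5. Section 6 treats protected inequalities and exact solutions, and Sect. 7 concludes the paper.

## 2 The linear optimization problem

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$

Products, quotients, roots and absolute values of vectors are taken componentwise. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm. All our iterates lie in the affine space

$$\mathcal F=\{(x,y,s):\ Ax=b,\ A^Ty+s=c\}.$$

A point of $\mathcal F$ is *strictly feasible* if $x>0$ and $s>0$. Products of opposite signs can cancel in $x^Ts$, so we measure complementarity by $\|xs\|_1=\sum_i|x_is_i|$. We also put

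$$J(x,s)=\{i:\ x_i\le0\ \text{ or }\ s_i\le0\}.$$

For $S\subseteq\{1,\dots,n\}$, let $(P_S)$ be obtained from (P) by replacing $x_i\ge0$ with $x_i\le0$ for $i\in S$. Its dual $(D_S)$ is obtained from (D) by replacing $s_i\ge0$ with $s_i\le0$ for $i\in S$. We say that the inequalities in $S$ are *reversed*. A point of $\mathcal F$ that satisfies these sign constraints and $xs=0$ is optimal for the pair $(P_S)$, $(D_S)$.

## 3 Extraneous solutions of the transformed system

For $\varphi(t)=t^2$, the centering equation of [8] is $xs\,(xs-\mu e)=0$. We allow a general target $u>0$ and consider

$$(x,y,s)\in\mathcal F,\qquad xs\,(xs-u^2)=0.\tag{1}$$

The choice $u=\sqrt\mu\,e$ gives the equation of [8]. In that case a strictly feasible solution of (1) is the $\mu$-center. We call a solution *extraneous* if at least one of its products is zero.

The rest of this section is motivation and is not used in the proofs. Put $w=xs/\mu$. After a full step along the direction of [8], the duality gap equals

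$$\mu\sum_{i=1}^n\frac{w_i^2}{2w_i-1}.$$

If $w>e/2$, this is at least $n\mu$, which is the gap after a classical full Newton step. Thus, for the same sequence of parameters $\mu$, the direction of [8] cannot give a smaller gap while all components stay above the pole. Nevertheless, it terminates earlier than the classical direction in every row of Tables 1 and 2 of [8].

The initial products in those two problems are

$$(9,45,8,10,45,18,6)\quad\text{and}\quad(24,30,24,66,30,11,8),$$

with means $\mu^0=141/7$ and $\mu^0=193/7$. For every update parameter $\theta\le0.4$ used there, the smallest product is less than $(1-\theta)\mu^0/2$. So the first step is taken with a component on the side of the root $0$.

A solution of (1) with $p$ nonzero products has gap $p\mu$. Following such solutions would save about $\log(n/p)/|\log(1-\theta)|$ iterations. For $n=7$ and $\theta=0.1$, this is $18.5$ when $p=1$ and $3.2$ when $p=5$. The reported savings are $18$ and $3$. We have not repeated the experiments, so this agreement is only suggestive.

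## 4 Search directions using a kernel function with two minima

The Newton direction for (1) is unbounded near its pole, so we modify it. For $\varphi(t)=t$, the scaled direction is $(2v-2v^2)/(2v-e)$; see [7, 8]. It has a pole at $1/2$, and its tangents at the two roots are $-2v$ and $2(e-v)$. On each side of the pole we use the corresponding tangent, and we add a penalty for negative products.

For $\nu>0$, this leads to the following kernel function of the product $t\in\mathbb R$:

$$\psi(t;\nu)=\begin{cases}2|t|,&t<0,\\ t,&0\le t<\nu^2/4,\\ (\sqrt t-\nu)^2,&t\ge\nu^2/4.\end{cases}$$

For $t\ge0$ it is the squared distance from $\sqrt t$ to $\{0,\nu\}$. We define

$$\Psi(x,s;u)=\sum_{i=1}^n\psi(x_is_i;u_i),\qquad\delta(x,s;u)=\sqrt{\Psi(x,s;u)}.$$

On $\mathcal F$, the proximity measure $\delta$ vanishes exactly at the solutions of (1).

Fix $(x,y,s)\in\mathcal F$ and $u>0$, and let

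$$z=\sqrt{|xs|},\qquad I_+=\{i:x_is_i>0\},\qquad I_-=\{i:x_is_i<0\},\qquad I=I_+\cup I_-.$$

Define $a,r\in\mathbb R^I$ by

$$a_i=\begin{cases}z_i-u_i,&i\in I_+,\ z_i\ge u_i/2,\\ z_i,&i\in I_+,\ z_i<u_i/2,\\ 0,&i\in I_-,\end{cases}\qquad r_i=\begin{cases}0,&i\in I_+,\\ z_i,&i\in I_-.\end{cases}$$

Then

$$\Psi=\|a\|^2+2\|r\|^2,\qquad |a_i|\le z_i\quad(i\in I).\tag{2}$$

The inequality in (2) holds because small products are measured from the extraneous root.

For $i\in I$, the scaled directions are

$$(d_x)_i=\frac{z_i\Delta x_i}{x_i},\qquad(d_s)_i=\frac{x_i\Delta s_i}{z_i}.$$

Given $\alpha\in\mathbb R^I$, we solve

$$\begin{aligned}&A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=2\alpha,\\ &\Delta x_i=0\ \text{ if }x_i=0,\qquad\Delta s_i=0\ \text{ if }x_i\ne0=s_i,\end{aligned}\tag{3}$$

and we put $\beta=(d_x-d_s)/2$. If no product vanishes, then (3) reduces to normal equations with the positive definite matrix $A\operatorname{diag}(|x/s|)A^T$. Otherwise, any solution of (3) may be used.

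Lemma 2 below shows that (3) is always solvable, and that $\beta=R\alpha$ for a symmetric orthogonal matrix $R$. Our two trial directions correspond to

$$\alpha'=-\tfrac13\,g,\quad\text{where } g=a+2Rr,\qquad\text{and}\qquad\alpha''=\pm\tfrac23\,r,\tag{4}$$

where the sign is chosen so that $r^TR\alpha''\le0$.

A *step with target $u$* adds $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$, using whichever of $\alpha'$ and $\alpha''$ gives the smaller value of $\Psi$. Solving (3) with $\alpha=r$ gives both $Rr$ and the direction for $\alpha''$. Hence a step needs two systems with a common matrix and $O(n)$ further operations. If $x,s>0$ and $z\ge u/2$, the direction for $\alpha'$ is one third of Darvay's direction [5] for the target $u$.

The algorithm is given in Fig. 1.

> **Primal–dual algorithm without sign constraints**
>
> Input: a strictly feasible point $(x^0,y^0,s^0)$, an accuracy $0<\epsilon\le(x^0)^Ts^0$, and an update parameter $0<\theta\le1/200$.
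>
> **begin**
>
> &emsp;$(x,y,s):=(x^0,y^0,s^0)$; $\ u:=\sqrt{x^0s^0}$;
>
> &emsp;**while** $4\|u\|^2>\epsilon$ **do begin**
>
> &emsp;&emsp;$u:=(1-\theta)u$;
>
> &emsp;&emsp;take one step with target $u$;
>
> &emsp;**end**
>
> **end.**

**Fig. 1** The algorithm

## 5 Analysis of the algorithm

We write $x_+=x+\Delta x$, $s_+=s+\Delta s$ and $\Psi_+=\Psi(x_+,s_+;u)$. The first lemma collects the properties of the kernel function.

**Lemma 1** *Let $\nu>0$.*

(i) *The function $\psi(\cdot\,;\nu)$ is $2$-Lipschitz on $\mathbb R$ and $1$-Lipschitz on $[0,\infty)$.*

(ii) *For $\xi,\eta\in\mathbb R$ and $\lambda\in\{0,\nu\}$, we have $\psi(\xi^2-\eta^2;\nu)\le(\xi-\lambda)^2+2\eta^2$.*

(iii) *For $t\in\mathbb R$, we have $\psi(t;\nu)\le-2t+3\max\{t,0\}$.*

(iv) *For all targets $u,\bar u>0$,*

$$\delta(x,s;\bar u)\le\delta(x,s;u)+\|\bar u-u\|,\qquad\|xs\|_1^{1/2}\le\|u\|+\delta(x,s;u).$$

*Proof* The function $\psi$ is continuous. Its derivatives on the three pieces are $-2$, $1$ and $1-\nu/\sqrt t\in[-1,1)$, which gives (i). Consequently,

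$$\psi(\xi^2-\eta^2;\nu)\le\psi(\xi^2;\nu)+2\eta^2\le(|\xi|-\lambda)^2+2\eta^2\le(\xi-\lambda)^2+2\eta^2,$$

which is (ii). Part (iii) is an equality for $t<0$, and for $t\ge0$ it says that $\psi(t;\nu)\le t$.

The description of $\psi$ as a squared distance shows that $\sqrt{\psi(t;\nu)}$ is $1$-Lipschitz in $\nu$ and that $\sqrt{|t|}\le\nu+\sqrt{\psi(t;\nu)}$. Both facts are trivial for $t<0$. The triangle inequality now gives (iv). □

Next we describe the effect of a step on the products.

**Lemma 2** *System (3) is solvable for every $\alpha\in\mathbb R^I$. There is a symmetric orthogonal matrix $R$, independent of $\alpha$, such that every solution satisfies $\beta=R\alpha$. Moreover,*

$$(x_+s_+)_i=\begin{cases}(z_i+\alpha_i)^2-\beta_i^2,&i\in I_+,\\ \alpha_i^2-(z_i+\beta_i)^2,&i\in I_-,\\ 0,&i\notin I.\end{cases}\tag{5}$$

*Proof* Let $Z=\{i:x_i=0\}$ and $Z'=\{i:x_i\ne0=s_i\}$. Consider the following subspaces of $\mathbb R^I$:

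$$U=\{d_x:\ A\Delta x=0,\ \Delta x_Z=0\},\qquad W=\{d_s:\ \Delta s\in\operatorname{im}A^T,\ \Delta s_{Z'}=0\}.$$

For such vectors $d_x^Td_s=\Delta x^T\Delta s=0$, so $W\subseteq U^\perp$.

Conversely, let $d\in U^\perp$. Put $h_i=z_id_i/x_i$ for $i\in I$, and $h_i=0$ otherwise. Then $h$ is orthogonal to $\{\Delta x:A\Delta x=0,\ \Delta x_Z=0\}$. Hence some $\Delta s\in\operatorname{im}A^T$ agrees with $h$ outside $Z$. This vector has $\Delta s_{Z'}=0$ and $d_s=d$. Therefore $W=U^\perp$.

Let $\Pi$ be the orthogonal projection onto $U$. It follows that (3) is solvable, and that every solution has $d_x=2\Pi\alpha$ and $d_s=2\alpha-2\Pi\alpha$. So we may take $R=2\Pi-\mathrm{Id}$.

For $i\in I$ we have

$$(x_+)_i=\frac{x_i}{z_i}\,(z_i+\alpha_i+\beta_i),\qquad(s_+)_i=\frac{z_i}{x_i}\,\bigl(\operatorname{sgn}(x_is_i)\,z_i+\alpha_i-\beta_i\bigr).\tag{6}$$

Multiplying these expressions gives the first two cases of (5). The third follows from the second line of (3). □

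The first trial direction is effective when $g$ is large.

**Lemma 3** *For $\alpha=\alpha'$,*

$$\Psi_+\le\|a+\alpha\|^2+2\|r+\beta\|^2=\Psi-\tfrac13\|g\|^2.$$

*Proof* We apply Lemma 1(ii) to (5). For $i\in I_+$, the choice $\lambda=z_i-a_i$ bounds the $i$th term of $\Psi_+$ by $(a_i+\alpha_i)^2+2\beta_i^2$. For $i\in I_-$, the choice $\lambda=0$ gives the bound $\alpha_i^2+2(r_i+\beta_i)^2$. Summation proves the inequality. Since $R$ is symmetric and orthogonal,

$$\|a+\alpha\|^2+2\|r+R\alpha\|^2=\Psi+2g^T\alpha+3\|\alpha\|^2.$$

It remains to substitute $\alpha=-g/3$. □

The vector $g$ can vanish at points that do not solve (1). The second trial direction makes progress at and near such points.

**Lemma 4** *For $\alpha=\alpha''$,*

$$\Psi_+\le\Psi-\tfrac49\|r\|^2+\tfrac25\|g\|^2.$$

*Proof* From (4) we get

$$\beta=\pm\tfrac23Rr=\pm\tfrac13(g-a),\qquad\|\beta\|^2=\tfrac49\|r\|^2,\qquad r^T\beta\le0.\tag{7}$$

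Write $t_i=(x_+s_+)_i$.

Let $i\in I_+$. Then $\alpha_i=0$ and $t_i=z_i^2-\beta_i^2$. We claim that

$$\psi(t_i;u_i)\le a_i^2+\beta_i^2+\max\{\beta_i^2-z_i^2,0\}.$$

For $t_i\ge0$, this follows from Lemma 1(i) and $\psi(z_i^2;u_i)=a_i^2$. For $t_i<0$, the left-hand side is $2(\beta_i^2-z_i^2)$, so the claim holds again. By (2) and (7),

$$\beta_i^2\le\tfrac19(|g_i|+z_i)^2\le\tfrac18g_i^2+z_i^2.$$

Therefore

$$\psi(t_i;u_i)\le a_i^2+\beta_i^2+\tfrac18g_i^2\qquad(i\in I_+).\tag{8}$$

Now let $i\in I_-$. Then $a_i=0$, so $\beta_i^2=g_i^2/9$. By (5),

$$t_i=-\tfrac59r_i^2-2r_i\beta_i-\beta_i^2=\tfrac45\beta_i^2-\tfrac59\left(r_i+\tfrac95\beta_i\right)^2\le\tfrac45\beta_i^2.$$

Lemma 1(iii) yields

$$\psi(t_i;u_i)\le\tfrac{10}9r_i^2+4r_i\beta_i+\tfrac{22}5\beta_i^2=\tfrac{10}9r_i^2+4r_i\beta_i+\beta_i^2+\tfrac{17}{45}g_i^2.\tag{9}$$

Both $1/8$ and $17/45$ are less than $2/5$. Summing (8) and (9) and using (7), we obtain

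$$\Psi_+\le\|a\|^2+\tfrac{14}9\|r\|^2+\tfrac25\|g\|^2.$$

By (2), this is the assertion. □

Together, the two lemmas give a contraction that requires no assumption on the signs, the proximity or the feasibility of (P) and (D).

**Theorem 1** *For every $(x,y,s)\in\mathcal F$ and every $u>0$, a step with target $u$ gives a point of $\mathcal F$ with*

$$\delta(x_+,s_+;u)\le0.99\,\delta(x,s;u).$$

*Proof* Let $D=\Psi-\Psi_+$ for the better trial direction. Lemma 3 gives $\|g\|^2\le3D$. Lemma 4 then gives

$$\|r\|^2\le\tfrac94\left(D+\tfrac25\|g\|^2\right)\le5D.$$

Since $a=g-2Rr$, we have $\|a\|^2\le(\|g\|+2\|r\|)^2\le3\|g\|^2+6\|r\|^2$. Hence

$$\Psi\le3\|g\|^2+8\|r\|^2\le49D,$$

and so $\Psi_+\le\frac{48}{49}\Psi\le0.99^2\,\Psi$. □

For a fixed target, repeated steps therefore drive the residual of (1) to zero. We do not assert that the iterates themselves converge. No result of this generality holds for the equation $xs=u^2$: if $b=0$ and $c=0$, then $x^Ts=0$ throughout $\mathcal F$, so its residual is bounded away from zero.

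We turn to the signs. Call an index $i$ *regular* for the target $u$ if $x_i>0$, $s_i>0$ and $z_i\ge u_i/2$. An index is *lost* in a step with target $u$ if it is regular for $u$ before the step but not after it.

**Lemma 5** *The set $\Lambda$ of indices lost in a step satisfies*

$$\sum_{i\in\Lambda}u_i^2\le6\,\delta(x,s;u)^2.$$

*Proof* Let $i$ be regular before the step, so that $z_i=u_i+a_i$. If $|a_i+\alpha_i|+|\beta_i|\le u_i/2$, then both brackets in (6) are at least $u_i/2$, and $i$ remains regular. Thus, for $i\in\Lambda$, the Cauchy–Schwarz inequality gives

$$u_i^2<4\bigl(|a_i+\alpha_i|+|\beta_i|\bigr)^2\le6\bigl((a_i+\alpha_i)^2+2\beta_i^2\bigr).$$

It suffices to show that $\sum_{i\in I_+}\bigl((a_i+\alpha_i)^2+2\beta_i^2\bigr)\le\Psi$. For $\alpha'$, this follows from Lemma 3. The vector $\alpha''$ vanishes on $I_+$, so in that case (7) bounds the sum by $\|a\|^2+\frac89\|r\|^2\le\Psi$. □

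The next lemma controls the proximity when the target moves.

**Lemma 6** *Let $(x^0,y^0,s^0)$ be strictly feasible, and let $u^0=\sqrt{x^0s^0}$. For $j\ge1$, let $(x^j,y^j,s^j)$ be obtained from the preceding point by a step with target $u^j>0$. Suppose that*

$$\|u^j-u^{j-1}\|\le\rho_j\quad(j\ge1),\qquad\rho_j\ge0.995\,\rho_{j-1}\quad(j\ge2).$$

*Then*

$$\delta_j:=\delta(x^{j-1},s^{j-1};u^j)\le200\rho_j,\qquad\delta(x^j,s^j;u^j)\le198\rho_j.$$

*Proof* By Theorem 1, the first inequality implies the second. Since $\delta(x^0,s^0;u^0)=0$, Lemma 1(iv) gives $\delta_1\le\rho_1$. For $j\ge2$, the same lemma and induction give

$$\delta_j\le198\rho_{j-1}+\rho_j\le\left(\frac{198}{0.995}+1\right)\rho_j\le200\rho_j.\qquad\square$$

From now on we assume that $0<\epsilon\le(x^0)^Ts^0$, and we write

$$C=500^2,\qquad\mu^0=\frac{(x^0)^Ts^0}{n},\qquad L=\log\frac{4(x^0)^Ts^0}{\epsilon}\ \ge\ \log4.$$

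The following theorem allows an arbitrary strictly feasible starting point. Each index is weighted by its share of the initial duality gap.

**Theorem 2** *Let $(x^0,y^0,s^0)$ be strictly feasible, let $0<\theta\le1/200$, and put $\omega_i=x_i^0s_i^0/(x^0)^Ts^0$. The algorithm of Fig. 1 stops after at most $\lceil L/(2\theta)\rceil$ steps, at a point $(x,y,s)\in\mathcal F$ with $\|xs\|_1\le\epsilon$. The set $J=J(x,s)$ satisfies*

$$\sum_{i\in J}\omega_i\le C\theta L,\qquad\text{and}\qquad\omega_i<C\theta^2\ \text{ for every }i\in J.$$

*Proof* We have $\|u^j\|^2\le\exp(-2\theta j)\,(x^0)^Ts^0$. Hence the number $K$ of steps satisfies $1\le K\le\lceil L/(2\theta)\rceil\le L/\theta$. Lemma 6 applies with

$$\rho_j=\theta\|u^{j-1}\|=\frac{\theta}{1-\theta}\|u^j\|.$$

Since $\theta/(1-\theta)\le1/199$, the final proximity is at most $\|u^K\|$. Lemma 1(iv) gives $\|xs\|_1\le4\|u^K\|^2\le\epsilon$.

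Lemma 6 also gives $\delta_j\le202\,\theta\|u^j\|$. Let $\Lambda_j$ be the set of indices lost in step $j$. Since $(u_i^j)^2=\omega_i\|u^j\|^2$, Lemma 5 yields

$$\sum_{i\in\Lambda_j}\omega_i\le6\cdot202^2\,\theta^2<C\theta^2.\tag{10}$$

All indices are regular at the start, and lowering the target preserves regularity. The indices in $J$ are not regular at the end, so $J\subseteq\Lambda_1\cup\dots\cup\Lambda_K$. Both assertions on $J$ follow from (10) and $K\le L/\theta$. □

The algorithm of [8] assumes that $x^0s^0>\frac12\mu^0e$. Under this condition, the bound on the weight of $J$ becomes a bound on its cardinality.

**Corollary 1** *Let $(x^0,y^0,s^0)$ be strictly feasible with $x^0s^0\ge\frac12\mu^0e$, and let $0<\gamma\le1$. For $\theta=\gamma/(2CL)$, the algorithm needs at most*

$$\left\lceil CL^2/\gamma\right\rceil$$

*steps to find $(x,y,s)\in\mathcal F$ with $\|xs\|_1\le\epsilon$ and $|J(x,s)|\le\gamma n$. For $\theta=1/\sqrt{2Cn}$, it needs $O(\sqrt n\,L)$ steps, and its output is strictly feasible.*

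*Proof* Apply Theorem 2, noting that $\omega_i\ge1/(2n)$ for every $i$. □

## 6 Protected inequalities and exact solutions

By Theorem 2, an index with a large weight is never lost. We can therefore protect chosen indices by raising their targets first.

**Theorem 3** *Let $(x^0,y^0,s^0)$ be strictly feasible with $x^0s^0\ge\frac12\mu^0e$. Let $0<\gamma\le1$, and let $H$ be a given set of $k\ge1$ indices. Then*

$$O\!\left(\Bigl(\sqrt k+\frac L\gamma\Bigr)\Bigl(L+\log\frac{2n}{k}\Bigr)\right)$$

*steps suffice to find $(x,y,s)\in\mathcal F$ such that*

$$\|xs\|_1\le\epsilon,\qquad|J(x,s)|\le\gamma n,\qquad J(x,s)\cap H=\emptyset.$$

*The implied constant is absolute.*

*Proof* Put

$$\theta=\min\left\{\frac1{\sqrt{2Ck}},\ \frac{\gamma}{8CL}\right\},\qquad\tau_j=\frac{\sqrt{\mu^0/2}}{(1-\theta)^j}.$$

Let $\ell$ be the first index with $k\tau_\ell^2\ge n\mu^0$. Then

$$1\le\ell\le\left\lceil\frac{\log(2n/k)}{2\theta}\right\rceil,\qquad k\tau_\ell^2\le\frac{n\mu^0}{(1-\theta)^2}.\tag{11}$$

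*First phase.* Let $u^0=\sqrt{x^0s^0}$, so that $u^0\ge\tau_0e$. For $j=1,\dots,\ell$ we take a step with the target

$$u_i^j=\max\{u_i^0,\tau_j\}\quad(i\in H),\qquad u_i^j=u_i^0\quad(i\notin H).$$

Since $\tau_j-\tau_{j-1}=\theta\tau_j$, Lemma 6 applies with the increasing sequence $\rho_j=\theta\sqrt k\,\tau_j$. It gives

$$6\delta_j^2<C\theta^2k\tau_j^2\le\tau_j^2/2.\tag{12}$$

We show by induction that every $i\in H$ stays regular. Before step $j$ we have $z_i\ge u_i^{j-1}/2\ge\tau_{j-1}/2$. If $z_i<u_i^j/2$, then

$$\delta_j^2\ge z_i^2\ge\tau_{j-1}^2/4\ge\tau_j^2/5,$$

which contradicts (12). So $i$ is regular for $u^j$. By Lemma 5, it is not lost in step $j$, because $(u_i^j)^2\ge\tau_j^2>6\delta_j^2$.

The targets of the other indices do not change, and their squares are at least $\mu^0/2$. By Lemma 5, (11) and (12), the number of indices lost in this phase is at most

$$\frac{2C\theta^2}{\mu^0}\sum_{j=1}^{\ell}k\tau_j^2\le\frac{2C\theta^2n}{(1-\theta)^2(2\theta-\theta^2)}\le2C\theta n.$$

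*Second phase.* We now run the loop of Fig. 1 from the current point and the target $u^\ell$. The choice of $\ell$ and (11) give

$$k\tau_\ell^2\le\|u^\ell\|^2\le n\mu^0+k\tau_\ell^2\le\min\{2k\tau_\ell^2,\ 3n\mu^0\}.\tag{13}$$

This phase has at least one step, and at most $\lceil(L+\log3)/(2\theta)\rceil\le L/\theta$ steps. For $j>\ell$ put $\rho_j=\theta\|u^{j-1}\|$. By (13) we have $\rho_{\ell+1}\ge\rho_\ell$, so Lemma 6 applies to the whole run.

As in the proof of Theorem 2, the final point satisfies $\|xs\|_1\le\epsilon$, and (10) holds for $j>\ell$ with the weights $\bar\omega_i=(u_i^\ell)^2/\|u^\ell\|^2$. For $i\in H$, (13) gives $\bar\omega_i\ge1/(2k)\ge C\theta^2$, so no index of $H$ is lost. For every $i$ it gives $\bar\omega_i\ge1/(6n)$, so at most $6C\theta Ln$ indices are lost in this phase.

Since $L>1$, we conclude that $|J(x,s)|\le8C\theta Ln\le\gamma n$. The total number of steps is at most $(L+\log(2n/k))/\theta$. □

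It remains to identify the problem solved by the final point. Given $(x,y,s)\in\mathcal F$, put

$$B=\{i:|x_i|>|s_i|\},\qquad N=\{i:|x_i|\le|s_i|\},$$

$$S=\{i\in B:x_i<0\}\cup\{i\in N:s_i<0\}.$$

Then $S\subseteq J(x,s)$.

A nonzero vector of a subspace is *elementary* if its support is minimal. We use the following theorem of Rockafellar [18]. Every nonzero vector $h$ of a subspace of $\mathbb R^n$ is a sum of elementary vectors of that subspace whose nonzero components have the same signs as the corresponding components of $h$.

**Theorem 4** *Let $(x,y,s)\in\mathcal F$ and $\|xs\|_1\le\epsilon$.*

(i) *Obtain $\bar x$ and $\bar s$ from $x$ and $s$ by setting $x_N$ and $s_B$ to zero. These vectors satisfy the sign constraints of $(P_S)$ and $(D_S)$, and*

$$\bar x\bar s=0,\qquad\|b-A\bar x\|\le\|A\|\sqrt\epsilon,\qquad\|c-A^Ty-\bar s\|\le\sqrt\epsilon.$$

(ii) *Suppose that $A$, $b$ and $c$ are integral, and let $M$ be the largest absolute value of an $m\times m$ minor of $A$. If $\epsilon<1/(nM^2)$, then $(P_S)$ and $(D_S)$ have optimal solutions $x^*$ and $(y^*,s^*)$ with $x_N^*=0$ and $s_B^*=0$.*

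*Proof* We have

$$\|x_N\|^2+\|s_B\|^2=\sum_i\min\{x_i^2,s_i^2\}\le\|xs\|_1\le\epsilon,$$

which gives (i). Under the assumptions of (ii), it also gives $\|x_N\|_1<1/M$ and $\|s_B\|_1<1/M$.

Let $\sigma_i=-1$ for $i\in S$ and $\sigma_i=1$ otherwise. Suppose that $(P_S)$ has no feasible solution vanishing on $N$. By the Farkas lemma, there is $h=A^Ty'$ such that $\sigma_ih_i\ge0$ for $i\in B$ and $h^Tx=b^Ty'<0$. By Rockafellar's theorem, we may assume that $h$ is elementary in $\operatorname{im}A^T$.

The columns $A_j$ with $h_j=0$ then span a hyperplane of $\mathbb R^m$. Let $A'$ consist of $m-1$ independent columns among them. After a positive scaling, $h_j=\pm\det(A',A_j)$ for all $j$, with a common sign. Hence $\|h\|_\infty\le M$, and $h^Tx=\pm\det(A',b)$ is a negative integer. This contradicts

$$h^Tx\ge h_N^Tx_N\ge-M\|x_N\|_1>-1.$$

Similarly, suppose that $(D_S)$ has no feasible solution whose slack vector vanishes on $B$. Then there is an elementary vector $h\in\ker A$ such that $\sigma_ih_i\ge0$ for $i\in N$ and $c^Th<0$. By Cramer's rule, after a positive scaling its nonzero components are $m\times m$ minors of $A$, up to sign. So $c^Th$ is a negative integer, whereas

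$$c^Th=s^Th\ge-M\|s_B\|_1>-1.$$

Thus both feasible solutions exist. They are complementary, and hence optimal. □

**Corollary 2** *Suppose that $A$, $b$ and $c$ are integral and that $(e,y^0,e)\in\mathcal F$. For $0<\gamma\le1$, the algorithm finds in $O(\gamma^{-1}\log^2(2nM))$ steps a set $S$ with $|S|\le\gamma n$ and a partition $(B,N)$ such that $(P_S)$ and $(D_S)$ have optimal solutions with $x^*_N=0$ and $s^*_B=0$. If $A$ is totally unimodular, the bound is $O(\gamma^{-1}\log^2(2n))$.*

*Proof* Take $\epsilon=1/(2nM^2)$, so that $L=\log(8n^2M^2)$. Now apply Corollary 1 and Theorem 4(ii). □

## 7 Conclusion

We admitted the root $0$ of the equation $v^2=v$ and built a kernel function with a minimum at each root. The resulting step contracts the proximity measure on the whole primal–dual affine space, by an absolute factor. From a strictly feasible point whose products are at least half of their mean, it reaches approximate complementarity with at most $\gamma n$ wrong indices in $O(L^2/\gamma)$ steps. A square root enters the bound only through the number of inequalities that must be kept.

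The constant $C$ is large, and we make no claim about practical efficiency or about the total number of arithmetic operations. We also prove no lower bound. In particular, it remains open whether $L^2/\gamma$ can be replaced by $L/\sqrt\gamma$, which would match the classical bound at $\gamma=1/n$.

## References

1. Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal–dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400–417 (2005)
2. Burke, J.V., Xu, S.: The global linear convergence of a noninterior path-following algorithm for linear complementarity problems. Math. Oper. Res. **23**, 719–734 (1998)
3. Chen, B., Harker, P.T.: A non-interior-point continuation method for linear complementarity problems. SIAM J. Matrix Anal. Appl. **14**, 1168–1190 (1993)
4. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In: Proc. 43rd ACM STOC, pp. 273–282 (2011)
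5. Darvay, Zs.: New interior point algorithms in linear programming. Adv. Model. Optim. **5**, 51–92 (2003)
6. Darvay, Zs., Illés, T., Rigó, P.R.: Predictor-corrector interior-point algorithm for $P_*(\kappa)$-linear complementarity problems based on a new type of algebraic equivalent transformation technique. Eur. J. Oper. Res. **298**, 25–35 (2022)
7. Darvay, Zs., Papp, I.M., Takács, P.R.: Complexity analysis of a full-Newton step interior-point method for linear optimization. Period. Math. Hung. **73**, 27–42 (2016)
8. Darvay, Zs., Takács, P.R.: New method for determining search directions for interior-point algorithms in linear optimization. Optim. Lett. **12**, 1099–1116 (2018)
9. Dedieu, J.-P., Malajovich, G., Shub, M.: On the curvature of the central path of linear programming theory. Found. Comput. Math. **5**, 145–171 (2005)
10. De Loera, J.A., Sturmfels, B., Vinzant, C.: The central curve in linear programming. Found. Comput. Math. **12**, 509–540 (2012)
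11. Jansen, B., Roos, C., Terlaky, T., Vial, J.-Ph.: Primal-dual target-following algorithms for linear programming. Ann. Oper. Res. **62**, 197–231 (1996)
12. Jiang, S., Kyng, R., Zöcklein, G.: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)
13. Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica **4**, 373–395 (1984)
14. Kheirfam, B.: A new search direction for full-Newton step infeasible interior-point method in linear optimization. arXiv:2102.07223 (2021)
15. Lee, Y.T., Sidford, A.: Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033 (2019)
16. Matoušek, J.: On geometric optimization with few violated constraints. Discrete Comput. Geom. **14**, 365–384 (1995)
17. Moré, J.J., Sorensen, D.C.: On the use of directions of negative curvature in a modified Newton method. Math. Program. **16**, 1–20 (1979)
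18. Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Combinatorial Mathematics and Its Applications, pp. 104–127. University of North Carolina Press, Chapel Hill (1969)
19. Roos, C., Terlaky, T., Vial, J.-Ph.: Theory and Algorithms for Linear Optimization. Wiley, Chichester (1997)
20. Terlaky, T.: A convergent criss-cross method. Optimization **16**, 683–690 (1985)
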